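\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Hints without error bars: an instance-optimal Vovk-Azoury-Warmuth forecaster for non-stationary regression in RKHS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online regression with the quadratic loss against a drifting sequence of functions from a reproducing kernel Hilbert space (RKHS), or from a sum of $M$ such spaces, when every label is preceded by a hint. We ask how much a forecaster would gain if each hint came with an error bar, and prove that the gain in dynamic regret is at most a factor $O(\ln(MT))$. This holds for all kernels, for each individual sequence of inputs and for each sequence of error bars, even if both sequences are announced before the first round. We determine the minimax regret of the informed forecaster up to this factor, and match it by an algorithm of Vovk-Azoury-Warmuth type that needs no advance information about the data and no bound on the labels or hints. In the worst case the hint errors enter through their moment of order $4$ for kernels of finite rank, and of order $\min\{4,4s/D\}$ for Sobolev spaces of smoothness $s$ in dimension $D$. No moment describes individual instances: a permutation of the error bars can change the minimax regret from order $T^{1/2}$ to $O(T^{1/3}\ln T)$.
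\end{abstract}

\section{Introduction}\label{sec:1}
In online regression with hints a forecaster receives, in each round $t=1,\dots,T$, an input $x_t$ and a guess $\widetilde y_t$ of the label. It announces a prediction $\widehat y_t$, and then learns the label $y_t$ and the hint error $\Delta_t=y_t-\widetilde y_t$. The data are arbitrary. Against a fixed linear predictor the classical solution is the Vovk-Azoury-Warmuth (VAW) forecaster \cite{Vovk2001,Azoury2001}. We are interested in the \emph{dynamic regret} \cite{Zinkevich2003}
\[
R_T(\mathbf f)=\frac12\sum_{t=1}^T(\widehat y_t-y_t)^2-\frac12\sum_{t=1}^T(f_t(x_t)-y_t)^2
\]
against a sequence of functions $\mathbf f=(f_1,\dots,f_T)$ with path length $P_T(\mathbf f)$.

Jacobsen and Cutkosky \cite{Jacobsen2024} equipped the VAW forecaster with hints and discounting. Rokhlin \cite{Rokhlin2025} carried their method to an RKHS by means of random features and a hierarchy of VAW aggregators. For bounded labels, hints and comparators his algorithm H-VAW-D has expected regret
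\begin{equation}\label{1.1}
O\Bigl(\bigl(P_T(\mathbf f)\,\Delta_{1:T}^2\,T\bigr)^{1/3}+\sqrt T\ln T\Bigr),\qquad \Delta_{1:T}^2=\sum_{t=1}^T\Delta_t^2 .
\end{equation}
Subspace approximation gives $\widetilde O(1+\sqrt{TP_T})$ for analytic kernels and slower rates for Mat\'ern kernels \cite{Rokhlin2026}. In these analyses the hints are seen only through $\Delta_{1:T}^2$ and the largest error. Optimistic gradient methods \cite{Zhao2024} likewise depend on a sum of squared errors.

Faster rates are known for bounded data without hints. Baby and Wang \cite{Baby2021} proved the rate $T^{1/3}P_T^{2/3}$ for exp-concave losses in $\mathbb R^d$. Its dependence on $d$ was improved in \cite{Zhang2025,Wang2026a,Wang2026b}, and Li et al.\ \cite{Li2026} obtained the worst-case optimal bound $\widetilde O(d+\min\{(dTP_T^2)^{1/3},\sqrt{TP_T}\})$. These results rest on exp-concavity or mixability. For the quadratic loss the corresponding constants are set by the largest possible residual, so every round is priced as if it were the worst one.

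The quality of hints, however, may vary greatly from round to round. Suppose that they came with \emph{error bars} $\delta_t\ge|\Delta_t|$. The forecaster could then treat reliable and unreliable rounds separately, or adjust its memory before a noisy period begins. \emph{How much is this information worth?} To give it the largest possible value, we reveal all error bars and all inputs before the first round, and denote by $\mathcal V$ the minimax regret of the resulting game. A static game of this kind, with known inputs and known bounds on the individual labels, was studied in \cite{Bartlett2015}. To our knowledge the question has not been asked for drifting comparators.

We show that this information is worth at most one logarithmic factor on every instance. We allow a dictionary of $M$ kernels, as in multi-kernel learning \cite{Rokhlin2025b}; the setting of \cite{Rokhlin2025} corresponds to $M=1$. Let the comparators have norm at most $R$ and path length at most $P=KR$, $K\in\mathbb N$. We define an explicit quantity $\rho$, depending on the inputs and the error bars, and construct a forecaster that is told neither of them in advance, such that
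\begin{equation}\label{1.2}
\mathcal V\ge\frac{\rho}{32},\qquad R_T(\mathbf f)\le 42\log_2(4MT)\,\rho .
\end{equation}
The quantity $\rho$ weights each $\delta_t^2$ by the posterior variance of $f_t(x_t)$ under a least favourable random walk prior. For a bounded kernel of rank $d$, \eqref{1.2} implies
\[
R_T(\mathbf f)=O\Bigl(\Bigl(dP^2\sum_{t=1}^T\Delta_t^4\Bigr)^{1/3}\ln T\Bigr).
\]
Thus, for the quadratic loss and $P\ge R$, the horizon in the bound of \cite{Li2026} can be replaced by $\sum_t\Delta_t^4$, and the labels need not be bounded. For rougher kernels lower moments appear. Moreover, \eqref{1.2} can be polynomially smaller than every guarantee expressed through moments of the errors.

The algorithm has three levels.
\begin{itemize}
\item \emph{Level 1 (path forecaster).} A VAW-type forecaster fits a whole comparator path, with a separate penalty on each increment. The penalty is raised whenever the estimate of this increment doubles. Each raise produces a negative term in the regret, which pays for the instability caused by a large increment.
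\item \emph{Level 2 (restarts).} The path forecaster is restarted and rescaled according to the observed errors. This already gives \eqref{1.2}.
\item \emph{Level 3 (aggregation).} If $R$ and $P$ are unknown, a VAW meta-algorithm combines a grid of their values, as in \cite{Rokhlin2025}. This adds $O(1+\max_t\Delta_t^2\ln^3T)$ to the regret.
\end{itemize}
Several ingredients come from earlier work. A VAW forecaster over paths, with a fixed quadratic penalty on increments, and its relation to the Kalman filter appear in \cite{Moroshko2015}. Reductions of dynamic to static regret are developed in \cite{Zhang2023,Jacobsen2024b}. The description of a sum of norms by combinations of kernels is standard \cite{Micchelli2005}. The smooth part of our penalty is of the kind used in \cite{Jacobsen2022}, and doubling thresholds that create negative regret terms were used for bandits in \cite{Agarwal2017}. The new step is Lemma~\ref{lem:5}. It lets one forecaster compete with all random walk priors without mixing over them, and hence without paying for the largest error.

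Section~\ref{sec:2} recalls the VAW forecaster and defines $\mathcal V$ and $\rho$. In Section~\ref{sec:3} we prove the lower bound (Lemma~\ref{lem:4}), analyze the path forecaster (Lemma~\ref{lem:5}) and obtain \eqref{1.2} (Theorem~\ref{th:1}). Theorem~\ref{th:2} treats unknown $R$ and $P$, and Theorem~\ref{th:3} gives explicit rates. Open questions are collected in Section~\ref{sec:4}.

\section{Preliminaries}\label{sec:2}
The symbol $\|\cdot\|$ always denotes a Hilbert norm, and $\zeta\otimes\zeta$ is the operator $u\mapsto\langle\zeta,u\rangle\zeta$. For vectors $\zeta_1,\zeta_2,\dots$ in a Hilbert space put
\begin{equation}\label{2.1}
A_t=\Id+\sum_{\tau\le t}\zeta_\tau\otimes\zeta_\tau,\qquad \sigma_t=\langle\zeta_t,A_t^{-1}\zeta_t\rangle\in[0,1).
\end{equation}
We call $\sigma_t$ the \emph{leverage} of round $t$. Let $u_t$ and $m_t$ be the minimizer and the minimal value of the ridge objective
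\[
\|u\|^2+\sum_{\tau\le t}(\langle u,\zeta_\tau\rangle-y_\tau)^2,
\]
with $u_0=0$, $m_0=0$. The VAW forecaster with hints predicts $\widehat y_t=(1-\sigma_t)\langle u_{t-1},\zeta_t\rangle+\sigma_t\widetilde y_t$. The following facts are known \cite{Azoury2001,Jacobsen2024}; we include the short proof.

\begin{lemma}\label{lem:1}
Put $\xi_t=y_t-\langle u_{t-1},\zeta_t\rangle$. Then
\begin{equation}\label{2.2}
u_t=u_{t-1}+\xi_tA_t^{-1}\zeta_t,\qquad m_t=m_{t-1}+(1-\sigma_t)\xi_t^2 .
\end{equation}
If $\zeta_t\in[-Z,Z]^J$, then the regret of the VAW forecaster with hints against any $u\in\mathbb R^J$ is at most
\[
\frac12\|u\|^2+\frac J2\max_{t\le T}\Delta_t^2\,\ln(1+TZ^2).
\]
\end{lemma}
\begin{proof}
At the point $u_{t-1}+v$ the $t$-th objective equals $m_{t-1}+\xi_t^2+\langle v,A_tv\rangle-2\xi_t\langle v,\zeta_t\rangle$. Minimizing over $v$ gives \eqref{2.2}. Since $y_t-\widehat y_t=(1-\sigma_t)\xi_t+\sigma_t\Delta_t$, convexity yields
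\[
\sum_{t=1}^T(y_t-\widehat y_t)^2\le m_T+\sum_{t=1}^T\sigma_t\Delta_t^2 .
\]
Finally, $\sigma_t\le-\ln(1-\sigma_t)=\ln(\det A_t/\det A_{t-1})$ and $\det A_T\le(\operatorname{tr}A_T/J)^J\le(1+TZ^2)^J$.
\end{proof}

Let $k_1,\dots,k_M$ be positive semidefinite kernels on a set $\mathcal X$, with RKHSs $\mathcal H_1,\dots,\mathcal H_M$. For $f=(f^1,\dots,f^M)\in\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_M$ put
\[
f(x)=\sum_{j=1}^Mf^j(x),\qquad\|f\|_1=\sum_{j=1}^M\|f^j\|.
\]
For $M=1$ this is the RKHS norm. The coordinate kernels on $\mathbb R^M$ give linear regression with the $\ell_1$ norm. For $R>0$ and $K\in\mathbb N$ the comparator class is
\[
\mathcal F(R,K)=\Bigl\{\mathbf f:\ \max_t\|f_t\|_1\le R,\quad P_T(\mathbf f):=\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|_1\le KR\Bigr\}.
\]
By the reproducing property, $\|f\|_1\le R$ implies
\[
|f(x_t)|\le\alpha_t:=R\max_j\sqrt{k_j(x_t,x_t)} .
\]

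Fix inputs $\mathbf x=(x_1,\dots,x_T)$ and error bars $\boldsymbol\delta=(\delta_1,\dots,\delta_T)\in[0,\infty)^T$. The \emph{informed minimax regret} is
\[
\mathcal V_{R,K}(\mathbf x,\boldsymbol\delta)=\inf\ \sup_{|y_t-\widetilde y_t|\le\delta_t}\ \sup_{\mathbf f\in\mathcal F(R,K)}\mathsf E R_T(\mathbf f).
\]
The first supremum is over sequences of hints and labels. The infimum is over all, possibly randomized, forecasters. They may depend on the whole of $\mathbf x$ and $\boldsymbol\delta$, but receive the hints and labels online.

We describe a path on an interval of rounds $I$ by its increments. A vector $\theta\in\mathcal H^I$ consists of \emph{blocks} $\theta_i\in\mathcal H_j$, indexed by $i=(s,j)\in I\times\{1,\dots,M\}$. It encodes the path $f_t^j=\sum_{s\in I,\,s\le t}\theta_{(s,j)}$. Let $z_t\in\mathcal H^I$ have the blocks $z_{t,(s,j)}=k_j(\cdot,x_t)\mathbf 1\{s\le t\}$. Then
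\begin{equation}\label{2.3}
f_t(x_t)=\langle\theta,z_t\rangle,\qquad\sum_i\|\theta_i\|=\|f_{\min I}\|_1+P_I(\mathbf f),
\end{equation}
where $P_I$ is the path length inside $I$.

For nonnegative weights $q=(q_i)$ put $|q|=\sum_iq_i$. Let $\sigma_t(q)$, $t\in I$, be the leverages \eqref{2.1} of the vectors
\[
\zeta_t=(\sqrt{q_i}\,z_{t,i})_i,\qquad t\in I.
\]
In Bayesian terms, $\sigma_t(q)$ is the posterior variance of $f_t(x_t)$ after round $t$, when the noise has unit variance and the increments are independent Gaussian processes with covariances $q_{(s,j)}k_j$. It is continuous in $q$ and does not depend on the weights with $s>t$. If $v\in\mathcal H^I$ vanishes on the blocks where $q$ does, the Cauchy-Schwarz inequality for the form $A_t$, applied to the vector $(v_i/\sqrt{q_i})_i$, gives
\begin{equation}\label{2.4}
\langle v,z_t\rangle^2\le\sigma_t(q)\Bigl(\sum_{\tau\in I,\,\tau\le t}\langle v,z_\tau\rangle^2+\sum_{i:\,q_i>0}\frac{\|v_i\|^2}{q_i}\Bigr).
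\end{equation}
Define
\begin{equation}\label{2.5}
G_I(q)=\sum_{t\in I}\delta_t^2\sigma_t(q),\qquad
\rho(I)=\sup_{q\ne0}\min\Bigl\{G_I(q),\frac{R^2}{|q|}\Bigr\},\qquad
\rho_{R,K}(\mathbf x,\boldsymbol\delta)=\max\sum_b\rho(I_b),
\end{equation}
where the maximum is over families of at most $K$ disjoint intervals $I_b\subset\{1,\dots,T\}$, and $\rho(\emptyset)=0$.

\begin{lemma}\label{lem:2}
\begin{itemize}
\item[(a)] $\rho(I)\le\rho(I')$ for $I\subset I'$. The quantity $\rho_{R,K}$ is nondecreasing in $R$, $K$ and each $\delta_t$, and $\rho_{2R,2K}\le4\rho_{R,K}$.
\item[(b)] If $r>0$ and $\rho(I)\le r$, then $G_I(q)\le r+r^2|q|/R^2$ for all $q$.
\item[(c)] $\min\{\delta_t^2/2,\,2\alpha_t\delta_t\}\le4\rho(\{t\})$.
\end{itemize}
\end{lemma}
\begin{proof}
For $c\ge1$ and $\Sigma\succeq0$ we have $(\Id+c\Sigma)^{-1}\preceq(\Id+\Sigma)^{-1}$. Hence
\begin{equation}\label{2.6}
G_I(cq)\le c\,G_I(q),\qquad c\ge1.
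\end{equation}

(a) Extending $q$ from $I$ to $I'$ by zeros leaves the leverages in $I$ unchanged. Monotonicity of $\rho_{R,K}$ is clear. By \eqref{2.6},
\[
\min\{G_I(q),4R^2/|q|\}\le2\min\{G_I(q/2),R^2/|q/2|\},
\]
so doubling $R$ at most doubles $\rho(I)$. A family of $2K$ intervals splits into two families of $K$ intervals.

(b) If $|q|<R^2/r$, then $G_I(q)\le r$ by \eqref{2.5}. By continuity this also holds for $|q|=R^2/r$. For larger $|q|$ apply \eqref{2.6}.

(c) Assume $\alpha_t\delta_t>0$ and put $c=\min\{1,\alpha_t/\delta_t\}$. Place the weight $cR^2/\alpha_t^2$ on a kernel attaining the maximum in $\alpha_t$. Then $\sigma_t(q)=c/(1+c)\ge c/2$ and $R^2/|q|\ge\alpha_t\delta_t$. Thus $\rho(\{t\})\ge\frac12\min\{\delta_t^2,\alpha_t\delta_t\}$.
\end{proof}

The next lemma is a form of the Kalman covariance recursion. It is needed only for the explicit rates.

\begin{lemma}\label{lem:3}
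Let $M=1$, $k=k_1$ and $\phi_t=k(\cdot,x_t)$. There are operators $C_t\succeq0$ on $\mathcal H$, with $C_{\min I-1}=0$, such that for $t\in I$ and every unit vector $e\in\mathcal H$,
\[
\sigma_t(q)=\langle\phi_t,C_t\phi_t\rangle,\qquad C_t\preceq C_{t-1}+q_t\Id\preceq|q|\,\Id,\qquad\sum_{\tau\in I}\langle C_\tau\phi_\tau,e\rangle^2\le|q|.
\]
\end{lemma}
\begin{proof}
Define $E_t:\mathcal H^I\to\mathcal H$ by $E_tu=\sum_{s\le t}\sqrt{q_s}\,u_s$, and put $C_t=E_tA_t^{-1}E_t^*$. Since $\zeta_t=E_t^*\phi_t$, the first identity holds. The self-adjoint operator $A_{t-1}$ acts as the identity on the $t$-th block, so $E_tA_{t-1}^{-1}E_t^*=C_{t-1}+q_t\Id$. The Sherman-Morrison formula for $A_{t-1}=A_t-\zeta_t\otimes\zeta_t$ now gives
\[
C_{t-1}+q_t\Id-C_t=\frac{C_t\phi_t\otimes C_t\phi_t}{1-\sigma_t(q)}\succeq C_t\phi_t\otimes C_t\phi_t .
\]
Summation over $t$ proves the remaining inequalities.
\end{proof}

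\section{Main result}\label{sec:3}
We start with the lower bound. The adversary uses the ridge prediction as the hint, and makes the hints exact once the ridge solution becomes large.

\begin{lemma}\label{lem:4}
For all kernels, inputs and error bars, $\mathcal V_{R,K}(\mathbf x,\boldsymbol\delta)\ge\rho_{R,K}(\mathbf x,\boldsymbol\delta)/32$.
\end{lemma}
\begin{proof}
\emph{(1) One interval.} Take $I$ and $q$ with $r:=\min\{G_I(q),R^2/|q|\}>0$. Put $g=r/16$ and $\eta=\sqrt{g/G_I(q)}\le1$. Consider the ridge solutions $u_t$ for the vectors $\zeta_t$, $t\in I$. With independent symmetric signs $\epsilon_t$ define
\[
\widetilde y_t=\langle u_{t-1},\zeta_t\rangle,\qquad y_t=\widetilde y_t+\xi_t,\qquad\xi_t=\eta\,\delta_t\,\epsilon_t\,\mathbf 1\{\|u_{t-1}\|^2<g\}.
\]
These data respect the error bars and do not depend on the forecaster. The expected loss of any forecaster on $I$ is at least $\frac12\mathsf E\sum_{t\in I}\xi_t^2$.

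Let $u$ be the last ridge solution. By \eqref{2.2} and $A_t\succeq\Id$,
\[
\|u_t-u_{t-1}\|^2\le\xi_t^2\sigma_t(q)\le\eta^2G_I(q)=g.
\]
The sequence stops moving when its norm reaches $\sqrt g$, so $\|u\|\le2\sqrt g$. Take the comparator with increments $\theta_i=\sqrt{q_i}\,u_i$, where $u_i$ are the blocks of $u$. Then
\begin{equation}\label{3.1}
\sum_i\|\theta_i\|\le\sqrt{|q|}\,\|u\|\le\frac12\sqrt{|q|r}\le\frac R2 .
\end{equation}
Since $\langle\theta,z_t\rangle=\langle u,\zeta_t\rangle$, by \eqref{2.2} its loss on $I$ equals
\[
\frac12\sum_{t\in I}\xi_t^2-\frac12\Bigl(\sum_{t\in I}\xi_t^2\sigma_t(q)+\|u\|^2\Bigr).
\]
The expression in parentheses is at least $g$. Indeed, either $\|u\|^2\ge g$, or all indicators are equal to one and the sum equals $\eta^2G_I(q)=g$. So the expected regret on $I$ is at least $g/2=r/32$.

\emph{(2) Several intervals.} Apply this construction independently on at most $K$ disjoint intervals with $\rho(I_b)>0$. In the other rounds put $y_t=\widetilde y_t=0$ and $f_t=0$; the regret there is nonnegative. By \eqref{3.1}, each piece of the comparator has norm at most $R/2$. It contributes at most $R$ to the path length, including its start from zero and its return to zero. Thus $\mathbf f\in\mathcal F(R,K)$. Some realization of the signs gives at least the average regret. It remains to take the supremum over the weights and the intervals.
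\end{proof}

We now define the path forecaster $\mathcal B(\lambda)$, $\lambda>0$, started in a round $t_0$. Let $\Theta$ be the set of increments of all paths on $\{t_0,\dots,T\}$ with $\max_t\|f_t\|_1\le R$. This set is closed and convex, and $\|\theta_i\|\le2R$ on it. Put
\[
\varepsilon=\frac R{MT},\qquad\varphi(\nu)=(\nu+\varepsilon)\ln\Bigl(1+\frac\nu\varepsilon\Bigr)-\nu,\qquad L=2\log_2(4MT),
\]
\[
\ell_t(\theta)=\frac12(\langle\theta,z_t\rangle-y_t)^2,\qquad\widetilde\ell_t(\theta)=\frac12(\langle\theta,z_t\rangle-\widetilde y_t)^2 .
\]
Each block $i$ has a counter, initially $0$, and a threshold, initially $\varepsilon$. If $c_{t,i}$ is the counter at the beginning of round $t$, the penalty is
\[
\Omega_t(\theta)=\lambda\sum_i\bigl(\varphi(\|\theta_i\|)+c_{t,i}\|\theta_i\|\bigr).
\]
Round $t$ consists of three steps.
\begin{itemize}
\item Find the minimizer $\widetilde w_t$ of $\widetilde F_t=\Omega_t+\sum_{t_0\le\tau<t}\ell_\tau+\widetilde\ell_t$ over $\Theta$, and predict $\widehat y_t=\langle\widetilde w_t,z_t\rangle$.
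\item After receiving $y_t$, find the minimizer $w_t$ of $F_t=\Omega_t+\sum_{t_0\le\tau\le t}\ell_\tau$ over $\Theta$.
\item For every $i$ such that $\|w_{t,i}\|$ exceeds the threshold, increase the counter by one and set the threshold to $2\|w_{t,i}\|$.
\end{itemize}

We have $\varphi(0)=\varphi'(0)=0$ and $\varphi''(\nu)=1/(\nu+\varepsilon)$. Hence $\varphi(\nu)-\nu^2/(2(b+\varepsilon))$ is convex and nondecreasing on $[0,b]$, and $\varphi(\|\cdot\|)$ is $1/(b+\varepsilon)$-strongly convex on the ball of radius $b$. In particular, the minimizers exist and are unique. Let $F$ be $F_t$ or $\widetilde F_t$, let $w$ be its minimizer, and let $\theta\in\Theta$. Strong convexity along the segment from $w$ to $\theta$ gives
\begin{equation}\label{3.2}
F(\theta)-F(w)\ge\frac12\sum_{t_0\le\tau\le t}\langle\theta-w,z_\tau\rangle^2+\frac\lambda2\sum_i\frac{\|\theta_i-w_i\|^2}{\varepsilon+\max\{\|\theta_i\|,\|w_i\|\}} .
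\end{equation}

The following lemma is the core of the upper bound. It shows that $\mathcal B(\lambda)$ is as stable as a VAW forecaster with some weights $q$, and that its regret contains a negative term proportional to $|q|$.

\begin{lemma}\label{lem:5}
For any data and any interval $I=\{t_0,\dots,t_1\}$ there are weights $q$ on $I$ such that the regret of $\mathcal B(\lambda)$ on $I$ against any path with $\max_t\|f_t\|_1\le R$ satisfies
\[
R_I(\mathbf f)\le\lambda L\bigl(R+P_I(\mathbf f)\bigr)+\sum_{t\in I}\min\Bigl\{\frac12\Delta_t^2\sigma_t(q),\,2\alpha_t|\Delta_t|\Bigr\}-\frac{\lambda^2|q|}{16}.
\]
\end{lemma}
\begin{proof}
Number the rounds of $I$ by $1,\dots,n$. Let $\theta\in\Theta$ encode the comparator, continued as a constant after $I$. Put
\[
b_i=\max_{1\le t\le n}\max\{\|w_{t,i}\|,\|\widetilde w_{t,i}\|\},\qquad q_i=\frac{b_i+\varepsilon}\lambda .
\]
We prove the inequality for these weights. Discarding the weights of the blocks after $I$ then preserves the leverages and decreases $|q|$.

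\emph{(1) Decomposing the regret.} Put $F_0=\Omega_0=\Omega_1$, $c_{0,i}=0$, $w_0=0$ and $\widetilde w_{n+1}=\theta$. Note that $w_0$ minimizes $F_0$ and $F_0(w_0)=0$. Define
\begin{align*}
S_t&=F_t(\widetilde w_t)-F_t(w_t),&&1\le t\le n,\\
\Gamma_t&=F_{t-1}(\widetilde w_t)-F_{t-1}(w_{t-1})+(\Omega_t-\Omega_{t-1})(\widetilde w_t),&&1\le t\le n+1.
\end{align*}
From $F_t=F_{t-1}+\ell_t+\Omega_t-\Omega_{t-1}$ we get
\[
\ell_t(\widetilde w_t)=S_t-\Gamma_t+F_t(w_t)-F_{t-1}(w_{t-1}).
\]
Moreover, $\Gamma_{n+1}=\sum_{t\le n}\ell_t(\theta)+\Omega_{n+1}(\theta)-F_n(w_n)$. Therefore
\begin{equation}\label{3.3}
R_I(\mathbf f)=\Omega_{n+1}(\theta)+\sum_{t=1}^nS_t-\sum_{t=1}^{n+1}\Gamma_t .
\end{equation}

\emph{(2) Bounding the penalty.} The norms that trigger successive increases of a counter lie in $(\varepsilon,2R]$, and each is more than twice the preceding one. So $c_{n+1,i}\le\log_2(4MT)$. Also $\varphi(\nu)\le\nu\varphi'(\nu)\le\nu\ln(1+2MT)$ for $\nu\le2R$. Since $\ln(1+2MT)+\log_2(4MT)\le L-3/16$, \eqref{2.3} gives
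\begin{equation}\label{3.4}
\Omega_{n+1}(\theta)\le\lambda\Bigl(L-\frac3{16}\Bigr)\bigl(R+P_I(\mathbf f)\bigr).
\end{equation}

\emph{(3) Bounding the stability terms.} The difference $F_t-\widetilde F_t$ equals $-\Delta_t\langle\cdot,z_t\rangle$ up to a constant. With $v=w_t-\widetilde w_t$, inequality \eqref{3.2} for $\widetilde F_t$ yields
\[
S_t=\Delta_t\langle v,z_t\rangle-\bigl(\widetilde F_t(w_t)-\widetilde F_t(\widetilde w_t)\bigr)
\le\Delta_t\langle v,z_t\rangle-\frac12\Bigl(\sum_{\tau\le t}\langle v,z_\tau\rangle^2+\sum_i\frac{\|v_i\|^2}{q_i}\Bigr).
\]
Using \eqref{2.4} and $|\langle v,z_t\rangle|\le2\alpha_t$, we obtain
\begin{equation}\label{3.5}
S_t\le\min\Bigl\{\frac12\Delta_t^2\sigma_t(q),\,2\alpha_t|\Delta_t|\Bigr\}.
\end{equation}

\emph{(4) Bounding the negative terms.} By \eqref{3.2} for $F_{t-1}$, we have $\Gamma_t\ge\lambda\sum_i\gamma_{t,i}$, where
\[
\gamma_{t,i}=\frac{\|\widetilde w_{t,i}-w_{t-1,i}\|^2}{2(\varepsilon+\max\{\|\widetilde w_{t,i}\|,\|w_{t-1,i}\|\})}+(c_{t,i}-c_{t-1,i})\|\widetilde w_{t,i}\|\ge0 .
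\]
We claim that if $b_i>2\varepsilon$, then $\gamma_{t,i}\ge b_i/16$ for some $t\le n+1$.

\emph{Case 1:} $\|w_{t,i}\|\le b_i/2$ for all $t\le n$. Then $\|\widetilde w_{t,i}\|=b_i$ for some $t\le n$, and
\[
\gamma_{t,i}\ge\frac{(b_i/2)^2}{3b_i}=\frac{b_i}{12}.
\]

\emph{Case 2:} $\|w_{\tau,i}\|>b_i/2>\varepsilon$ for some $\tau\le n$. Then the counter is increased at least once. Let the last increase occur at the end of round $t\le n$, and put $\nu=\|w_{t,i}\|>\varepsilon$, $\widetilde\nu=\|\widetilde w_{t+1,i}\|$. The final threshold $2\nu$ is at least $\max_{\tau\le n}\|w_{\tau,i}\|$, so $\nu>b_i/4$. If $\widetilde\nu\ge\nu$, then $\gamma_{t+1,i}\ge\nu$. Otherwise
\[
\gamma_{t+1,i}\ge\frac{(\nu-\widetilde\nu)^2}{4\nu}+\widetilde\nu=\frac{(\nu+\widetilde\nu)^2}{4\nu}\ge\frac\nu4>\frac{b_i}{16}.
\]

The claim shows that $\sum_t\gamma_{t,i}\ge(b_i-2\varepsilon)/16=(\lambda q_i-3\varepsilon)/16$ for every $i$. There are at most $MT$ blocks, hence
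\begin{equation}\label{3.6}
\sum_{t=1}^{n+1}\Gamma_t\ge\frac{\lambda^2|q|}{16}-\frac{3\lambda R}{16}.
\end{equation}
Substituting \eqref{3.4}--\eqref{3.6} into \eqref{3.3} completes the proof.
\end{proof}

The second-level algorithm $\mathcal A_{R,K}$ divides the rounds into consecutive \emph{runs} $I_1,I_2,\dots$. It evaluates $\rho(I)$ only on past intervals, using the observed errors $\delta_t=|\Delta_t|$. Run $b$ has the level
\[
r_b=\frac1K\sum_{l<b}\rho(I_l).
\]
It is \emph{completed} at the end of the first round in which the value of $\rho$ on the elapsed part of the run exceeds $r_b$. In the first run $r_1=0$, and the prediction is the hint clipped to $[-\alpha_t,\alpha_t]$. In a run $b\ge2$ we have $r_b>0$, and the predictions are made by a new copy of $\mathcal B(3r_b/R)$. Thus $\mathcal A_{R,K}$ is deterministic and knows in advance only the kernels, $T$, $R$ and $K$.

\begin{theorem}\label{th:1}
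For any inputs, hints and labels, any numbers $\delta_t\ge|\Delta_t|$ and any $\mathbf f\in\mathcal F(R,K)$, the regret of $\mathcal A_{R,K}$ satisfies
\[
R_T(\mathbf f)\le42\log_2(4MT)\,\rho_{R,K}(\mathbf x,\boldsymbol\delta)\le1344\log_2(4MT)\,\mathcal V_{R,K}(\mathbf x,\boldsymbol\delta).
\]
In particular, $\rho_{R,K}/32\le\mathcal V_{R,K}\le42\log_2(4MT)\,\rho_{R,K}$.
\end{theorem}
\begin{proof}
In view of Lemma~\ref{lem:4} only the first inequality needs a proof. By Lemma~\ref{lem:2}(a) we may take $\delta_t=|\Delta_t|$. Let $B$ be the number of completed runs. Put $v_b=\rho(I_b)$ for $b\le B$, and $v_{B+1}=0$ for the last, possibly empty, run.

\emph{(1) Bounding the regret of one run.} We show that
\begin{equation}\label{3.7}
R_{I_b}(\mathbf f)\le3Lr_b\Bigl(1+\frac{P_{I_b}(\mathbf f)}R\Bigr)+\frac{r_b}2+4v_b .
\end{equation}
Let $I'$ be $I_b$ without its last round if $b\le B$, and $I'=I_b$ otherwise. By construction $\rho(I')\le r_b$.

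For $b\ge2$ apply Lemma~\ref{lem:5} with $\lambda=3r_b/R$. By Lemma~\ref{lem:2}(b),
\[
\frac12\sum_{t\in I'}\Delta_t^2\sigma_t(q)\le\frac{r_b}2+\frac{r_b^2|q|}{2R^2}\le\frac{r_b}2+\frac{\lambda^2|q|}{16}.
\]
The last round $t$ of a completed run contributes at most $4\rho(\{t\})\le4v_b$ by Lemma~\ref{lem:2}(a),(c). This gives \eqref{3.7}.

For $b=1$ put $h_t=f_t(x_t)-\widehat y_t$. Clipping ensures $(\widetilde y_t-\widehat y_t)h_t\le0$, so the regret in round $t$ is
\[
(y_t-\widehat y_t)h_t-\frac{h_t^2}2\le\Delta_th_t-\frac{h_t^2}2\le\min\Bigl\{\frac{\Delta_t^2}2,2\alpha_t|\Delta_t|\Bigr\}\le4\rho(\{t\}).
\]
The right-hand side vanishes on $I'$, and \eqref{3.7} follows again.

\emph{(2) Bounding the levels.} Put $V=v_1+\dots+v_B=Kr_{B+1}$. If $B\le K$, then $V\le\rho_{R,K}$. Let $B>K$. Since $v_b>r_b$ for $b\le B$, we have $r_{b+1}\ge(1+1/K)r_b$, and therefore $r_{B+1}\ge2r_{B+1-K}$. Hence
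\[
V\le2K(r_{B+1}-r_{B+1-K})=2(v_{B-K+1}+\dots+v_B)\le2\rho_{R,K}.
\]
In both cases $V\le2\rho_{R,K}$. Furthermore, $r_b\le V/K$ for all $b$, and $\sum_{b\le B+1}r_b\le V+V/K\le2V$.

\emph{(3) Summing over the runs.} Since $\sum_bP_{I_b}(\mathbf f)\le KR$ and $L\ge4$, \eqref{3.7} implies
\[
R_T(\mathbf f)\le6LV+3LV+V+4V\le(18L+10)\rho_{R,K}\le21L\rho_{R,K}.\qedhere
\]
\end{proof}

The third level removes the need to know $R$ and $K$.

\begin{theorem}\label{th:2}
Let $\mathcal S=\{2^l:0\le l\le\lceil\log_2(2T)\rceil\}$. Let $\mathcal A$ be the VAW forecaster with hints whose features are the predictions of the $J=|\mathcal S|^2$ algorithms $\mathcal A_{R',K'}$, $R',K'\in\mathcal S$. Assume $k_j(x,x)\le a^2$. Then for any data and $\delta_t\ge|\Delta_t|$, simultaneously for all $R\in[1,T]$, $K\in\mathbb N$ and $\mathbf f\in\mathcal F(R,K)$,
\[
R_T^{\mathcal A}(\mathbf f)\le168\log_2(4MT)\,\rho_{R,K}(\mathbf x,\boldsymbol\delta)+\frac12+\frac J2\max_{t\le T}\Delta_t^2\,\ln(1+16a^2T^3).
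\]
\end{theorem}
\begin{proof}
Since $P_T(\mathbf f)\le2TR$, there are $R',K'\in\mathcal S$ with $R'\le2R$, $K'\le2K$ and $\mathbf f\in\mathcal F(R',K')$. By Theorem~\ref{th:1} and Lemma~\ref{lem:2}(a), the first term bounds the regret of $\mathcal A_{R',K'}$. All experts predict in $[-4aT,4aT]$. So Lemma~\ref{lem:1}, applied to the corresponding coordinate vector, bounds the regret of $\mathcal A$ against this expert by the other two terms.
\end{proof}

It remains to estimate $\rho_{R,K}$. Each bound below can be substituted into Theorems~\ref{th:1} and~\ref{th:2} with $\delta_t=|\Delta_t|$. The algorithms do not need to know which of them applies.

\begin{theorem}\label{th:3}
Let $M=1$, $k(x,x)\le a^2$ and $P=KR$.
\begin{itemize}
\item[(i)] For every kernel, $\rho_{R,K}\le a\bigl(RP\sum_t\delta_t^2\bigr)^{1/2}$.
\item[(ii)] If the functions $k(\cdot,x_t)$ with $\delta_t>0$ span a space of dimension $d$, then
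\[
\rho_{R,K}\le\Bigl(a^2dP^2\sum_{t=1}^T\delta_t^4\Bigr)^{1/3}.
\]
\item[(iii)] Suppose that for some $\kappa>0$ and $\beta>1/2$ the $i$-th largest eigenvalue of every $n\times n$ kernel matrix is at most $\kappa^2ni^{-2\beta}$. Put $p=\min\{4,4\beta\}$. Then, with a constant $c_\beta$ depending only on $\beta$,
\[
\rho_{R,K}\le c_\beta\ln(eT)\Bigl(\kappa^2R^{2-p/2}P^{p/2}\sum_{t=1}^T\delta_t^p\Bigr)^{2/(p+2)}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Write $Q=|q|$ and $\sigma_t=\sigma_t(q)$. Suppose that for some $H$ and $p\ge2$,
\begin{equation}\label{3.8}
G_I(q)^{p/2}\le HQ\sum_{t\in I}\delta_t^p\qquad\text{for all }I,\ q.
\end{equation}
Multiplying by $R^2/Q$, we get $\rho(I)^{(p+2)/2}\le HR^2\sum_{t\in I}\delta_t^p$. H\"older's inequality over the $K$ intervals then gives
\[
\rho_{R,K}\le\Bigl(HR^2K^{p/2}\sum_{t=1}^T\delta_t^p\Bigr)^{2/(p+2)}.
\]
We verify \eqref{3.8} using Lemma~\ref{lem:3}.

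(i) We have $\sigma_t\le a^2Q$, so \eqref{3.8} holds with $p=2$, $H=a^2$.

(ii) Let $e_1,\dots,e_d$ be an orthonormal basis of the span. If $\delta_t>0$, then $\sigma_t^2\le a^2\sum_i\langle C_t\phi_t,e_i\rangle^2$. The sum of these squares is at most $a^2dQ$. By the Cauchy-Schwarz inequality \eqref{3.8} holds with $p=4$, $H=a^2d$.

(iii) Put $\Lambda=\ln(eT)$; the constant $c_\beta$ may change from line to line. Take a set $U\subset I$ of $n$ rounds. Let $\mu_i$, $e_i$ be the nonzero eigenvalues and the unit eigenvectors of $\sum_{t\in U}\phi_t\otimes\phi_t$. Let $\Pi$ be the projection onto the span of the $e_i$ with $Q\mu_i>1$. Since
\[
\langle C_t\phi_t,\phi_t-\Pi\phi_t\rangle\le\frac{\sigma_t}2+\frac Q2\|\phi_t-\Pi\phi_t\|^2,
\]
we have $\sigma_t\le2\langle C_t\phi_t,\Pi\phi_t\rangle+Q\|\phi_t-\Pi\phi_t\|^2$. Also $\sum_{t\in U}\langle C_t\phi_t,e_i\rangle\langle\phi_t,e_i\rangle\le\sqrt{Q\mu_i}$. Therefore
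\[
\sum_{t\in U}\sigma_t\le2\sum_i\min\{\sqrt{Q\mu_i},\,Q\mu_i\}\le c_\beta\Lambda(\kappa^2Qn)^{2/p}.
\]
For $\beta\ge1$ the last step uses $\sum_{i\le n}i^{-\beta}\le\Lambda$. For $\beta<1$ it uses
\[
\int_0^\infty\min\{\sqrt u\,s^{-\beta},us^{-2\beta}\}\,ds=c_\beta u^{1/(2\beta)},\qquad u=\kappa^2Qn.
\]
Thus the $n$-th largest leverage is at most $c_\beta\Lambda(\kappa^2Q)^{2/p}n^{2/p-1}$. H\"older's inequality with the exponents $p/2$ and $p/(p-2)$ yields
\[
G_I(q)\le c_\beta\Lambda^{2-2/p}\Bigl(\kappa^2Q\sum_{t\in I}\delta_t^p\Bigr)^{2/p}.
\]
This is \eqref{3.8} with $H=c_\beta\Lambda^{p-1}\kappa^2$. Finally, $2(p-1)/(p+2)\le1$ for $p\le4$.
\end{proof}

\begin{remark}
Consider the Sobolev kernel on the $D$-dimensional torus,
\[
k(x,x')=\sum_{\omega\in\mathbb Z^D}(1+\|\omega\|^2)^{-s}\cos(2\pi\langle\omega,x-x'\rangle),\qquad s>D/2 .
\]
Its truncation to $\max_l|\omega_l|\le W$ has rank $(2W+1)^D$, and the remainder is a kernel with diagonal $O((1+W)^{D-2s})$. So the eigenvalues of an $n\times n$ kernel matrix beyond the $i$-th sum to $O(ni^{1-2s/D})$, and (iii) applies with $\beta=s/D$. The relevant moment thus grows from $2$ to $4$ as $s$ grows from $D/2$ to $D$, and then stays constant. For bounded errors the regret is $\widetilde O(T^{2/(p+2)}P^{p/(p+2)})$, which improves on \eqref{1.1} and on the rates of \cite{Rokhlin2026} for $P\ge R$.
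\end{remark}

\begin{remark}
The bounds (ii) and (iii) are attained up to constants and the logarithm. Take points $x^1,\dots,x^d$ and functions $\psi_i$ with $\psi_i(x^l)=\mathbf 1\{i=l\}$ and $\|\psi_i\|^2\le H$. Let each of $K$ intervals consist of $g$ consecutive groups of rounds, and let every point be visited $m$ times in each group. On these $n=Kgdm$ rounds put $\delta_t^2=\delta^2:=R^2m/(g^2dH)$, and put $\delta_t=0$ elsewhere. Give the weight $H/m$ to the first round of every group. If $x_t=x^i$, apply \eqref{2.4} to the single increment $\psi_i$ at the start of the current group. This gives $\sigma_t(q)\ge1/(2m)$. Since $R^2/|q|=gd\delta^2$ on each interval, we get
\[
\rho_{R,K}\ge Kgd\delta^2/2 .
\]
For the linear kernel on the unit ball of $\mathbb R^d$ we can take $H=1$, and then $Kgd\delta^2=(dP^2n\delta^4)^{1/3}$. The same computation with $d=1$, $\psi_1\equiv1$ covers Sobolev kernels with $\beta\ge1$. For $\beta<1$ take $g=1$, the uniform grid of $d=(2W+1)^D$ points, and shifts of the normalized Dirichlet kernel. Then $H\asymp d^{2\beta-1}$ and $Kd\delta^2\asymp(R^2K^{p/2}n\delta^p)^{2/(p+2)}$.
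\end{remark}

\begin{remark}
Theorem~\ref{th:1} is polynomially stronger than any moment bound, because $\rho$ depends on the order of the errors. Let $k\equiv1$, $R=K=1$ and $T=n^2$. Let $\delta_t^2=n$ in $n$ rounds and $\delta_t=0$ in the others.

Suppose first that the noisy rounds are $1,\dots,n$. The single weight $q_1=1/n$ gives $\sigma_t(q)=1/(n+t)$. So $\rho_{1,1}\ge n/2$ and $\mathcal V_{1,1}\ge\sqrt T/64$.

Now let the noisy rounds be $n,2n,\dots,n^2$, and take $I=\{1,\dots,T\}$. In Lemma~\ref{lem:3} we have $C_t=\sigma_t(q)$. Hence $\sum_t\sigma_t^2(q)\le|q|$ and $\sigma_{ln}(q)\le\sigma_\tau(q)+\sum_{\tau<s\le ln}q_s$ for $\tau\le ln$. Summing over $(l-1)n<\tau\le ln$ and over $l$, we get
\[
G_I(q)\le\sum_{\tau=1}^T\sigma_\tau(q)+n|q|\le n\sqrt{|q|}+n|q|.
\]
For $|q|\le1$ this is at most $2n\sqrt{|q|}$, and it follows that $\rho_{1,1}\le(4T)^{1/3}$. Thus $\mathcal A_{1,1}$ has regret $O(T^{1/3}\ln T)$ on the second instance. In contrast, any guarantee that is nondecreasing in the error sizes and invariant under their permutations must be at least $\sqrt T/64$ there, since it also covers the first instance.
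\end{remark}

\begin{remark}
All computations are finite-dimensional. In round $t$ the blocks $(s,j)$ of $w_t$ and $\widetilde w_t$ vanish for $s>t$. The other blocks lie in the span of $k_j(\cdot,x_\tau)$, $\tau\le t$, since the orthogonal projection preserves the losses and feasibility and does not increase the penalty. So $\mathcal B(\lambda)$ solves two convex problems in at most $Mt^2$ variables. Furthermore,
\[
\sigma_t(q)=\min_h\Bigl\{\sum_{\tau\le t}h_\tau^2+\sum_iq_i\Bigl\|z_{t,i}-\sum_{\tau\le t}h_\tau z_{\tau,i}\Bigr\|^2\Bigr\}
\]
is concave in $q$. For $r>0$ the condition $\rho(I)>r$ is equivalent to $\max\{G_I(q):|q|\le R^2/r\}>r$, so $\rho(I)$ can be found by concave maximization and bisection. We have assumed that these problems are solved exactly. This is considerably more expensive than the recursive updates of \cite{Rokhlin2025,Li2026}.
\end{remark}

\section{Conclusion}\label{sec:4}
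We determined, up to a factor $O(\ln(MT))$, the minimax dynamic regret of kernel regression with hints for every sequence of inputs and every sequence of error bars. The same level is reached by a forecaster that sees the inputs online and never receives the error bars. Thus advance knowledge of where and when the hints will fail can improve the regret by at most a logarithmic factor, although the placement of the failures can change it polynomially.

Several questions remain. We do not know whether the logarithm is necessary for a single kernel. Theorem~\ref{th:1} concerns path budgets $P\ge R$, and adaptation to an unknown budget costs the additive term in Theorem~\ref{th:2}. It would be interesting to treat smaller budgets and to decide whether this term can be removed. Finally, the path forecaster refits all past increments in each round. A recursive version with the same guarantee would make the method practical for long horizons.

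\end{document}
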